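# A SHORT PROOF THAT KURTOSIS-BASED CRITERIA FOR TWO-USER BLIND SEPARATION HAVE NO UNDESIRED MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit two kurtosis-based criteria of Papadias for the blind separation of independent, identically distributed sources with nonzero kurtosis. One constrains the outputs to be uncorrelated, and the other penalizes their correlation. Papadias proved that, for two users, neither has an undesired local minimum. We prove both statements with one short argument that requires no analysis of stationary points. From every feasible non-separating setting we construct a feasible path to a separating one, along which the cost is a quadratic polynomial and strictly decreases. A separate short argument treats the first criterion for any number of users.

## 1. INTRODUCTION

A blind receiver must separate co-channel signals using only the statistics of its own outputs. When it adapts by descending a cost function, a local minimum may leave the signals mixed, or deliver one of them twice and lose another. It is therefore important to know that all local minima of the cost achieve separation.

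Building on the single-user work of Shalvi and Weinstein [8], Papadias [6] introduced a constrained and a penalized kurtosis criterion, and established this property for both in the case of two users. His proof treats them separately. For the constrained criterion, it locates the candidate minima with four unitary perturbations and then excludes the undesired ones. For the penalized criterion, it sets up six Lagrange equations, distinguishes cases according to which coefficients vanish, eliminates the multipliers, and perturbs each undesired family of solutions.

Later work includes a convergence analysis of an algorithm with Gram–Schmidt orthogonalization [7] and a two-source analysis of the kurtosis-sum objective without a correlation penalty [3]. For real orthogonal matrices of any size, the absence of undesired optima was conjectured in [9] and proved by Jin [4], who credits an earlier proof to Boumal [1]. These results do not cover the penalized criterion, which is the harder part of the two-user theorem. We know of no earlier proof of that part other than the one in [6].

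The proof given here consists of two trigonometric identities and one inequality. They show that the cost falls when two suitably chosen coordinates are shrunk by a common factor. The squared output correlation shrinks by the same factor, so one path serves both criteria. Angular coordinates are standard in source separation (see [2]), and decreasing paths are a familiar way of excluding local minima (see [5]). Our contribution is the choice of the path.

Section 2 fixes the model and recalls the conditions for perfect recovery. Section 3 contains the two-user proof, followed by the extension of the constrained case. Section 4 follows the path in two examples, and Section 5 concludes.

## 2. IDENTIFIABILITY CONDITIONS

Let $a_1,\ldots,a_p$ be the source symbols at a given time. They are independent, identically distributed, zero-mean complex random variables with finite fourth moment. Their variance is $\sigma_a^2$ and their kurtosis is $K_a=K(a_l)$, where

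$$K(a)=E|a|^4-2\left(E|a|^2\right)^2-\left|E(a^2)\right|^2 .$$

Throughout we assume $K_a\neq0$. The receiver outputs are $z_j=\sum_l g_{jl}a_l$, $j=1,\ldots,p$. As in [6], we write $G_j=[g_{j1}\cdots g_{jp}]^T$, and $\mathbf G=[G_1\cdots G_p]$ is the cascade of channel and beamformer. Since cumulants add over independent variables,

$$E(z_jz_n^*)=\sigma_a^2\,G_n^HG_j,\qquad K(z_j)=K_a\sum_l|g_{jl}|^4 . \tag{1}$$

We call $\mathbf G$ *separating* if each row and each column has exactly one nonzero entry, of modulus one. This means that all sources are recovered, up to order and phase. A local minimum is *undesired* if it is not separating. We include the proof of the following characterization for completeness.

**Theorem I** ([6]): *Under the above assumptions, $\mathbf G$ is separating if and only if*

$$|K(z_j)|=|K_a|,\qquad E|z_j|^2=\sigma_a^2,\qquad E(z_jz_n^*)=0$$

*for all $j$ and all $n\ne j$.*

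**Proof:** By (1), the conditions say that the columns of $\mathbf G$ are orthonormal and satisfy $\sum_l|g_{jl}|^4=1$.

*Necessity:* A separating matrix has these properties by definition.

*Sufficiency:* A unit column satisfies $\sum_l|g_{jl}|^4\le\sum_l|g_{jl}|^2=1$, with equality only if it has a single nonzero entry. Orthogonality places these entries in distinct rows. □

## 3. BLIND SEPARATION CRITERIA

Put $S(\mathbf G)=\sum_{j,l}|g_{jl}|^4$. The two criteria, numbered (8) and (21) in [6], are

$$\min_{\mathbf G}\ F_1(\mathbf G)=-\sum_j|K(z_j)|=-|K_a|\,S(\mathbf G)\quad\text{subject to }\mathbf G^H\mathbf G=\mathbf I, \tag{2}$$

$$\min_{\mathbf G}\ F_2(\mathbf G)=-S(\mathbf G)+2\sum_{j<n}|G_j^HG_n|^2\quad\text{subject to }G_j^HG_j=1\ \text{ for all } j. \tag{3}$$

On unitary matrices $F_1=|K_a|F_2$, so it suffices to study $F_2$ on the two feasible sets. By the proof of Theorem I, $F_2\ge-p$ on both sets, with equality exactly at the separating matrices.

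**Two users.** Every $2\times2$ matrix with unit columns can be written, with real angles and $\mathrm i=\sqrt{-1}$, as

$$\mathbf G=\begin{bmatrix}e^{\mathrm i\phi_{11}}\cos\theta_1& e^{\mathrm i\phi_{21}}\sin\theta_2\\ e^{\mathrm i\phi_{12}}\sin\theta_1& e^{\mathrm i\phi_{22}}\cos\theta_2\end{bmatrix}.$$

Let $2\phi=\phi_{11}+\phi_{22}-\phi_{12}-\phi_{21}$ and

$$x=\sin^2(\theta_1+\theta_2),\qquad y=\sin^2(\theta_1-\theta_2),\qquad c=|G_1^HG_2|^2 .$$

The addition formula for the sine gives

$$2-S(\mathbf G)=\tfrac12\left(\sin^22\theta_1+\sin^22\theta_2\right)=x(1-y)+y(1-x), \tag{4}$$

$$c=\left|e^{\mathrm i\phi}\sin\theta_1\cos\theta_2+e^{-\mathrm i\phi}\cos\theta_1\sin\theta_2\right|^2=x\cos^2\phi+y\sin^2\phi. \tag{5}$$

Hence $F_2(\mathbf G)=-2+L-2xy$, where $L=x+y+2c$. Both $x$ and $y$ are at least $xy$, and so is their weighted mean $c$. Therefore

$$L\ge4xy. \tag{6}$$

Suppose that $\mathbf G$ is not separating. Then $F_2(\mathbf G)>-2$, so $L>0$. Keep the phases fixed, write each of the angles $\theta_1\pm\theta_2$ as $k\pi+\omega$ with $k$ an integer and $|\omega|\le\pi/2$, and replace it by

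$$k\pi+\arcsin\left(\sqrt t\,\sin\omega\right),\qquad 0\le t\le1.$$

This defines a continuous path $\mathbf G(t)$ of matrices with unit columns, with $\mathbf G(1)=\mathbf G$. Along it $x$ and $y$ become $tx$ and $ty$, so by (5) $c$ becomes $tc$. In particular, if $\mathbf G$ is unitary, so is every $\mathbf G(t)$. Moreover,

$$F_2(\mathbf G(t))=-2+tL-2t^2xy, \tag{7}$$

and by (6),

$$\frac{d}{dt}F_2(\mathbf G(t))=L-4txy\ \ge\ (1-t)L>0,\qquad 0\le t<1. \tag{8}$$

As $t$ runs from $1$ down to $0$, the cost thus decreases strictly to $-2$. So $\mathbf G$ is not a local minimum, and $\mathbf G(0)$ is separating. This proves Theorem II of [6], in the following stronger form.

**Theorem II:** *Let $p=2$ and $K_a\ne0$. In each of the problems (2) and (3), every feasible non-separating matrix is joined to a separating matrix by a continuous feasible path along which the cost strictly decreases. In particular, neither problem has an undesired local minimum, strict or otherwise.*

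**More users.** The next argument is independent of the one above and concerns only (2). It rotates $\mathbf G$ so as to vary a largest entry, an idea that we take from Jin's proof for real matrices [4]. We use that entry itself as the parameter. Convexity then replaces the stationarity equations and the case distinction of [4], and complex entries cause no extra work.

Let $\mathbf G$ be unitary and not separating. Among its entries of modulus less than one, choose one of largest modulus $r$. Then $0<r<1$. The other entries in its row and column have modulus less than one, hence at most $r$. Permuting rows and columns and multiplying by a phase preserve both $S$ and unitarity. We may therefore write $\mathbf G=\mathbf U(r)$, where

$$\mathbf U(\tau)=\begin{bmatrix}\tau&\sqrt{1-\tau^2}\,u^H\\ \sqrt{1-\tau^2}\,v&\mathbf B-\tau vu^H\end{bmatrix},\qquad -1<\tau<1,$$

for some unit vectors $u,v$ and some matrix $\mathbf B$. Multiplying out shows that $\mathbf U(\tau)$ is unitary exactly when $v^H\mathbf B=0$ and $\mathbf B^H\mathbf B=\mathbf I-uu^H$. These conditions do not involve $\tau$, so the whole curve is feasible. On it,

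$$S(\mathbf U(\tau))=\tau^4+\kappa(1-\tau^2)^2+S(\mathbf B-\tau vu^H),\qquad \kappa=\sum_l\left(|u_l|^4+|v_l|^4\right).$$

The term $S(\mathbf B-\tau vu^H)$ is a convex polynomial in $\tau$. Since $|u_l|^2$ and $|v_l|^2$ are at most $r^2/(1-r^2)$, we have $\kappa(1-r^2)\le2r^2$. Consequently

$$\frac{d^2}{d\tau^2}S(\mathbf U(\tau))\Big|_{\tau=r}\ \ge\ 12r^2+8\kappa r^2-4\kappa(1-r^2)\ \ge\ 4r^2>0 .$$

Thus $\mathbf G$ is not a local maximum of $S$, and we have proved the following.

**Theorem III:** *If $K_a\neq0$, problem (2) has no undesired local minimum for any $p$.*

Theorems II and III also hold in terms of the beamformer $\mathbf W$, where $\mathbf G=\mathbf C\mathbf W$, provided that the $p\times m$ channel matrix $\mathbf C$ has rank $p$. (This rank is necessary for a separating setting to exist.) Indeed, if $\mathbf C\mathbf R=\mathbf I$, any path $\mathbf G(t)$ through $\mathbf C\mathbf W$ is realized by the path $\mathbf W+\mathbf R(\mathbf G(t)-\mathbf C\mathbf W)$ through $\mathbf W$.

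## 4. EXAMPLES

We evaluate (7) for the two kinds of failure mentioned in the Introduction, taking all phases to be zero.

The simulation in [6] starts from the evenly mixed unitary setting $\theta_1=-\pi/4$, $\theta_2=\pi/4$. Here $x=c=0$ and $y=1$. The path consists of plane rotations, and $F_2(\mathbf G(t))=-2+t$.

When $\theta_1=\pi/2$ and $\theta_2=0$, both outputs deliver the second source, and $x=y=c=1$. Taking $k=0$ for both angles gives

$$\mathbf G(t)=\begin{bmatrix}\sqrt{1-t}&0\\ \sqrt t&1\end{bmatrix},\qquad F_2(\mathbf G(t))=-2(1-t)^2 .$$

At this setting the general path reduces to the special perturbation used in [6, Eq. (25)], with $\epsilon=1-t$. The bound (6) holds with equality, and the derivative in (8) equals $(1-t)L$.

## 5. CONCLUSIONS

For two users with a common nonzero kurtosis, the absence of undesired minima in both criteria of [6] follows from the monotonicity of the single quadratic (7). The proof uses no Lagrange multipliers, second-order conditions or case distinctions, and it supplies an explicit descent path to a separating setting. A convexity argument extends the absence of undesired minima to any number of users under the unitary constraint. The penalized criterion with more than two users is not treated here.

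## REFERENCES

[1] N. Boumal. "Maximizing the 4-norm over orthogonal matrices has a benign landscape". *Race to the Bottom: the OPTIM@EPFL blog*, Dec. 2024, modified July 2026 (as cited in [4]).

[2] P. Comon. "Independent component analysis, a new concept?". *Signal Processing*, 36(3):287–314, 1994.

[3] F. Ge and J. Ma. "Analysis of the kurtosis-sum objective function for ICA". In *Proc. International Symposium on Neural Networks*, 2008.

[4] D. Jin. "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group". arXiv:2607.12431, July 2026.

[5] C. Josz, Y. Ouyang, R. Y. Zhang, J. Lavaei, and S. Sojoudi. "A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization". arXiv:1805.08204, 2018.

[6] C. B. Papadias. "Kurtosis-based criteria for adaptive blind source separation". In *Proc. ICASSP*, 1998.

[7] C. B. Papadias. "A multi-user kurtosis algorithm for blind source separation". In *Proc. ICASSP*, 2000.

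[8] O. Shalvi and E. Weinstein. "New criteria for blind deconvolution of non-minimum phase systems". *IEEE Transactions on Information Theory*, 36:312–321, March 1990.

[9] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma. "Complete dictionary learning via $\ell_4$-norm maximization over the orthogonal group". *Journal of Machine Learning Research*, 21(165):1–68, 2020.
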